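# Ellipse Fitting on Short Arcs: Minimax Rates and the Value of a Center Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how accurately an ellipse can be recovered from a short noisy arc, and how much prior knowledge of its center helps. Let $N$ well-spread points lie at unknown positions on an arc of length of order $h\le1$ of an ellipse with semi-axes of order one. They are observed with isotropic Gaussian noise of level $\sigma\le1$. Up to constants independent of $N$, $h$ and $\sigma$, the minimax error is
$$\min\Big\{1,\ \frac{\sigma}{\sqrt N}\Big(\frac{\max(h,\sigma)}{h^2}\Big)^{k}\Big\}.$$
Here $k=4$ for a free center, $k=3$ for a center on a given line that stays away from the arc, and $k=2$ for a known center. The same law holds for ellipsoids in each fixed dimension. In the plane we also find the rate for every position of the line. One algebraic cost function, built from moments up to degree six, attains all these rates without knowledge of $h$ or $\sigma$. Planar fits that depend smoothly on the usual scatter matrix alone, such as adjusted least squares, cannot attain the first two rates uniformly.

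**Keywords** Ellipse fitting · Constrained cost function · Short arcs · Errors in variables · Minimax rate

## 1 Introduction

An ellipse often has to be recovered from a small visible part. Waibel, Matthes and Gröll [15] considered this situation for an adhesion moving inside a rotating vessel, where the image of the rotation axis supplies a line through the center. They built this constraint into the direct fit of Fitzgibbon et al. [7]. In their experiments, the advantage over unconstrained fits grows as the arc shrinks.

Such a comparison leaves open how much information the line contains, and whether another cost function would extract more of it. Other distance measures are named as future work in [15]. We answer both questions, up to constant factors, for all estimators at once.

**Task:** Let
$$X_i=\mu_i+\sigma Z_i,\qquad i=1,\dots,N,\tag{1}$$
where the $Z_i$ are independent standard Gaussian vectors and the unknown points $\mu_i$ are spread over an arc of length of order $h$. Find the smallest error that can be guaranteed, jointly in $N$, $h$ and $\sigma$, and a fit that attains it.

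We measure lengths so that the semi-axes are of order one, and assume $h,\sigma\in(0,1]$. "Spread" is made precise in Sect. 2.2. Table 1 gives the answer.

**Table 1** Order of the minimax error, to be truncated at 1

| Center | $\sigma\le h$ | $h\le\sigma\le1$ |
|---|---|---|
| free | $\sigma h^{-4}/\sqrt N$ | $\sigma^5h^{-8}/\sqrt N$ |
| on a line away from the arc | $\sigma h^{-3}/\sqrt N$ | $\sigma^4h^{-6}/\sqrt N$ |
| known | $\sigma h^{-2}/\sqrt N$ | $\sigma^3h^{-4}/\sqrt N$ |

Put $\omega=\max(h,\sigma)/h^2$. A well-placed line is thus worth multiplying the number of points by $\omega^2$. An arbitrary line is worth a factor of order $(1+\rho\omega)^2$, where $\rho$ is its distance from an explicit point of the ellipse. The table is derived from matching upper and lower bounds that hold for any closed set of admissible ellipses with bounded size and eccentricity.

### 1.1 Related Work

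The usual benchmark for curve fitting is the Kanatani–Cramér–Rao bound [5,11], which is studied for circular arcs in [3]. This bound and the higher-order analyses in [1,12] describe the attainable error as $\sigma\to0$ with the points fixed. A first-order computation of this kind suggests the left column of Table 1. It does not show that this column is attainable up to $\sigma=h$, far above the height $h^2$ of the arc, and it misses the right column.

For fixed noise and $N\to\infty$, adjusted least squares is consistent [13,14]. González-Sanz et al. [8] prove $\sqrt N$-consistency for the equations of general algebraic sets and also treat structural priors. These results concern a fixed geometry. We know of no earlier matching bounds that are uniform in $N$, $h$ and $\sigma$, even for a free center.

Several of our tools are known. Removing noise from moments by Hermite polynomials underlies [4,8,13,14], and our variance estimate modifies that of [13]. The cost function is a generalized method of moments [10]. Comparing Gaussian mixtures through their moments follows [2,16], and expressing rates by a modulus of continuity follows [6]. Lemma 3 and its proof are due to Han and Niles-Weed [9].

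### 1.2 Paper Outline

Section 2 introduces the cost function, proves the general bounds (Theorems 1 and 2), and derives the rates (Theorem 3). Section 3 treats computation and line segments. Section 4 shows that the scatter matrix is insufficient (Theorem 4).

### 1.3 Notation

We work in $\mathbb R^d$, $d\ge2$, and fix a bound $K\ge2$. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $d$, $K$ and, where present, a failure probability $\eta$. The same applies to large constants $C$ and small constants $\kappa,h_0>0$. We put
$$s=\max(h,\sigma),\qquad \omega=s/h^2\ge1,\qquad \varepsilon=\sigma/\sqrt N\le s\le1 .$$
For a polynomial $w$, $|w|$ is the Euclidean norm of its coefficients, and $|w|_t=|w(t\,\cdot)|$. Further,
$$\langle u,w\rangle=\frac1N\sum_iu(\mu_i)w(\mu_i),\qquad \|u\|^2=\langle u,u\rangle .$$
Orthogonality of polynomials refers to this product. Multi-indices are denoted by $\beta$, and matrices carry the Frobenius norm.

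## 2 Problem Formulation and Solution

### 2.1 Establishing the Cost Function

We identify an ellipsoid with its polynomial
$$f(z)=(z-c)^TA(z-c)-r^2,\qquad A\succ0,\quad\det A=1,\quad r>0.\tag{2}$$
Let $\mathcal E_K$ be the set of ellipsoids with all semi-axes in $[1/K,K]$. On this set, $r$ and the eigenvalues of $A$ are of order one, and for all $z$
$$|\nabla f(z)|^2\asymp f(z)+r^2,\qquad |f(z)|+|\nabla f(z)|\gtrsim1,\qquad \operatorname{dist}(z,\{f=0\})\lesssim|f(z)|.\tag{3}$$
The true ellipsoid is $f_0$, with parameters $c_0,A_0,r_0$. The error of $f$ is
$$\operatorname{err}(f)=|c-c_0|+\|A-A_0\|+|r-r_0|.$$

Let $H_v=\exp(-v\Delta/2)$ act on polynomials. Then $(H_{\sigma^2}P)(\mu+\sigma Z)$ has the Hermite expansion $\sum_\beta\sigma^{|\beta|}\partial^\beta P(\mu)\mathrm{He}_\beta(Z)/\beta!$. Its mean is $P(\mu)$ and its variance is
$$\sum_{\beta\ne0}\frac{\sigma^{2|\beta|}}{\beta!}\big(\partial^\beta P(\mu)\big)^2.\tag{4}$$
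Put $M_v(P)=\frac1N\sum_i(H_vP)(X_i)$. With the sample mean $\bar X$ and $\hat s^2=\frac1N\sum_i|X_i-\bar X|^2$, our cost function is
$$J(f)=\sum_{|\beta|\le4}\frac1{\beta!}\,M_v\!\left(\Big(\frac{z-\bar X}{\hat s}\Big)^{\beta}f\right)^2.\tag{5}$$
It is a quadratic form in the coefficients of $f$. The weights $1/\beta!$ make it invariant under rigid motions. We take $v=\sigma^2$ if the noise level is known. Otherwise we take
$$\hat v=\min\Big\{1,\ \inf\{v\ge0:\ M_v(f^2)\le0\text{ for some }f\in\mathcal E_K\}\Big\}.\tag{6}$$

A *prior* is a closed set $\mathcal P\subset\mathcal E_K$ containing $f_0$. A *moment fit* is a minimizer of $J$ over $\mathcal P$. One exists, because the term $\beta=0$ tends to infinity with $|c|$.

### 2.2 Conditions on the Data

Choose a point $p$ of the true ellipsoid. Use orthonormal coordinates $z=(x,y)\in\mathbb R^{d-1}\times\mathbb R$ with origin $p$ and with the unit vector $e_y$ along the inner normal. Then $f_0=z^TA_0z-ay$ with $a\asymp1$. On the ellipsoid,
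$$y=Y(z):=z^TA_0z/a.\tag{7}$$
These coordinates are used only in the analysis.

Give each component of $x$ weight 1 and give $y$ weight 2. Let $V_j$ be spanned by the monomials of degree at most two and weight at most $j$, omitting the monomial $y$. Put $V=V_4$. Every quadratic polynomial has a unique decomposition
$$f=\lambda f_0+u,\qquad u=u_0+\dots+u_4\in V,$$
where $u_j$ has weight $j$. In the plane, the five components are multiples of $1,x,x^2,xy,y^2$.

**Data Condition:** An instance $(f_0,\mu_1,\dots,\mu_N)$, with all $\mu_i$ on the ellipsoid, is *$K$-regular at scale $h$* if $f_0\in\mathcal E_K$ and, for some such coordinates,
$$|\mu_i-p|\le Kh\quad\text{for all }i,\qquad \|u\|\ge\frac1K\sum_{j=0}^4h^j|u_j|\quad\text{for all }u\in V.\tag{8}$$

This is a quantitative form of the requirement that the points determine the quadric. It forces $N\ge5$. With $h=1$ it also admits points all around the ellipsoid. We call the instance *symmetric* if the multiset of points is invariant under $x\mapsto-x$.

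*Example.* Let $N\ge5^{d-1}$. On the unit sphere, take the points near $p$ with $x=\kappa h\xi$, $\xi\in\{-2,\dots,2\}^{d-1}$. Repeat each $\lfloor N/5^{d-1}\rfloor$ times and put the remaining points at $p$. At these points,
$$u_j=(\kappa h)^j\big[u_j(\xi,|\xi|^2/2)+O(\kappa^2|u_j|)\big].$$
The substitution $y=|\xi|^2/2$ maps $V$ injectively into the polynomials of degree at most four, and these are determined by their values on the grid. For small $\kappa$, this symmetric instance is therefore regular with a constant depending only on $d$.

From now on the instance is $K$-regular. By (7), $y=O(h^2)$ at the points. Hence
$$\max_i|u(\mu_i)|\asymp\|u\|\asymp\sum_jh^j|u_j|\qquad(u\in V).\tag{9}$$

### 2.3 Characterization of the Minimizers

The noise-free counterpart of $\sqrt J$ is the seminorm
$$D(f)=\Big(\sum_{|\beta|\le4}\langle(z/s)^\beta,f\rangle^2\Big)^{1/2}=\sup\{\langle w,f\rangle:\ \deg w\le4,\ |w|_s\le1\}.\tag{10}$$
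Note that $D(\lambda f_0+u)=D(u)$. We will show that the data separate $f$ from $f_0$ exactly when $D(f)$ exceeds the order of $\varepsilon$. Two lemmas prepare this. Let $\Pi_j$ be the orthogonal projection of $V$ onto $V_j$.

**Lemma 1**

*(a) For $u\in V$ and $0\le j\le4$,*
$$\|\Pi_ju\|\lesssim(s/h)^jD(u),\qquad |u_j|\lesssim\omega^jD(u)+\sum_{l>j}h^{l-j}|u_l|.\tag{11}$$

*(b) Let $k\in\{2,3,4\}$, and let $u\in V$ be orthogonal to $V_{k-1}$. If $k=4$, assume that $d=2$ or that the instance is symmetric. Then, for $h\le t\le1$ and $\deg w\le4$,*
$$\|u\|\lesssim h^k|u|,\qquad |\langle w,u\rangle|\lesssim(h^2/t)^k|w|_t\,|u|,\qquad D(u)\lesssim\omega^{-k}|u|.\tag{12}$$

*(c) Let $f\in\mathcal E_K$ satisfy $D(f)\lesssim s$ or $|f(0)|\lesssim s(1+|\nabla f(0)|)$. Then $|f|_s\lesssim s$. In particular, $|f|$, $|c|$ and $\operatorname{err}(f)$ are bounded.*

*Proof* (a) Put $q=\Pi_ju$ and $w(z)=q(x,Y(z))$. By (7), $w=q$ at the points. The substitution turns the component of weight $l$ into a homogeneous polynomial of degree $l$. Thus $\deg w\le4$ and
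$$|w|_s\lesssim\sum_{l\le j}s^l|q_l|\lesssim(s/h)^j\|q\|.$$
The first bound follows from $\|q\|^2=\langle w,u\rangle\le|w|_sD(u)$. For the second, apply (9) to
$$u_0+\dots+u_j=\Pi_ju-\Pi_j\sum_{l>j}u_l .$$

(b) Write $Y=Q(x)+y\,b^Tx+b'y^2$. Substituting (7) into itself gives, at the points,
$$y=G(x)+O(h^4),\qquad G(x)=Q(x)(1+b^Tx).$$
Let $|w|_t=1$ and $\xi=x/t=O(h/t)$. The polynomial $G(t\xi)/t$ has bounded coefficients and differs from $y/t$ by $O((h/t)^4)$. Therefore, at the points, $w$ equals a polynomial in $\xi$ of degree less than $k$ with bounded coefficients, plus $O((h/t)^k)$.

For $k\le3$, this polynomial lies in $V_{k-1}$. For $k=4$, its cubic terms remain to be treated. If $d=2$, then $Q=q_0x^2$ with $q_0\asymp1$, so $\xi^3=xy/(q_0t^3)+O((h/t)^4)$ with $xy\in V_3$. If the instance is symmetric, $u$ is a multiple of $y^2-\Pi_3y^2$. This polynomial is even in $x$ and hence orthogonal to the cubic terms.

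In every case, $|\langle w,u\rangle|\lesssim(h/t)^k|w|_t\|u\|$. Taking $w=u$ and $t=1$ gives the first bound in (12), and the others follow.

(c) We have $|\langle f,1\rangle|\le D(f)$ and $\langle f,1\rangle=f(0)+O(h|\nabla f(0)|+h^2)$. So the first hypothesis implies the second. By (3), the second gives $|\nabla f(0)|^2\lesssim1+|\nabla f(0)|$. Thus $|\nabla f(0)|\lesssim1$ and $|f(0)|\lesssim s$. □

**Lemma 2** *With probability at least $1-\eta$, the following hold simultaneously:*

*(a) $|\bar X|\lesssim s$ and $\hat s\asymp s$;*

*(b) $|\hat v-\sigma^2|\lesssim s\varepsilon$;*

*(c) for $v\in\{\sigma^2,\hat v\}$ and all polynomials $P$ of degree at most six,*
$$|M_v(P)-\langle P,1\rangle|\lesssim(\varepsilon/s)|P|_s.\tag{13}$$

*Proof* The upper bounds in (a) follow from $\mathbb E|X_i|^2\lesssim s^2$ and Markov's inequality. For the lower bound, let $\xi\in\mathbb R^N$ be the centered vector of first coordinates of the $\mu_i$. Condition (8) gives $|\xi|\ge\sqrt Nh/K$. Moreover, $\sqrt N\hat s\ge|\xi+\sigma\zeta|$, where $\zeta$ is standard Gaussian on the space of centered vectors.

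The component of $\xi+\sigma\zeta$ along $\xi$ has law $\mathcal N(|\xi|,\sigma^2)$. Its density on $[-|\xi|/2,|\xi|/2]$ is $O(1/|\xi|)$, so $\Pr(\hat s\le\kappa h)\lesssim\kappa$. The remaining components give
$$\Pr(\hat s\le\kappa\sigma)\le\Pr(\chi^2_{N-2}\le\kappa^2N)\le\kappa^2N\,\mathbb E\big[1/\chi^2_{N-2}\big]=\frac{\kappa^2N}{N-4}\le5\kappa^2.$$
This proves (a).

Since $|\partial^\beta P(\mu_i)|\lesssim s^{-|\beta|}|P|_s$, formula (4) gives $\operatorname{Var}M_{\sigma^2}(P)\lesssim(\varepsilon/s)^2|P|_s^2$. Chebyshev's inequality for the finitely many monomials proves (13) for $v=\sigma^2$. The rest of the proof is deterministic.

Put $\delta=\sigma^2-v$, so that $M_v(P)=M_{\sigma^2}(H_{-\delta}P)$. Direct calculation gives
$$H_{-\delta}f^2=(f+\delta\operatorname{tr}A)^2+\delta|\nabla f|^2+2\delta^2\operatorname{tr}A^2.\tag{14}$$
Let $0<\delta\le\sigma^2$ and $f\in\mathcal E_K$. Taylor expansion and (3) give $|f|_s\lesssim|f(\mu_i)|+s|\nabla f(\mu_i)|$. At each $\mu_i$, therefore,
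$$H_{-\delta}f^2\gtrsim f^2+\delta|\nabla f|^2\gtrsim(\delta/s^2)|f|_s^2 .$$
The error in (13) for $H_{-\delta}f^2$ is $O((\varepsilon/s)|f|_s^2)$. Hence $M_v(f^2)>0$ for all $f\in\mathcal E_K$ once $\delta\ge Cs\varepsilon$. This shows $\hat v\ge\sigma^2-Cs\varepsilon$.

Now let $-s\le\delta<0$ and $f=f_0$. The nonconstant part of (14) has $|\cdot|_s$-norm $O(s^2)$, and constants contribute no error in (13). Thus
$$M_v(f_0^2)\le-\kappa_1|\delta|+C_1\delta^2+C_1s\varepsilon .$$
If $\varepsilon$ is below a small constant, the choice $\delta=-(4C_1/\kappa_1)s\varepsilon$ is admissible and makes this negative. Then (b) follows. Otherwise $s\varepsilon\gtrsim1$, and (b) holds because $\hat v,\sigma^2\in[0,1]$.

Finally, $|\delta|\lesssim s\varepsilon\le s^2$ implies $|H_{-\delta}P-P|_s\lesssim(\varepsilon/s)|P|_s$. Since $|M_{\sigma^2}(\cdot)|\lesssim|\cdot|_s$, this extends (13) to $\hat v$. □

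**Theorem 1** *For every $K$-regular instance and $\sigma\in(0,1]$, the following holds with probability at least $1-\eta$. For every prior, each moment fit $\hat f$ with $v=\sigma^2$ or $v=\hat v$ satisfies*
$$D(\hat f)\le C\sigma/\sqrt N .$$

*Proof* Work on the event of Lemma 2. By part (a), the polynomial bases in (5) and (10) are related by a bounded matrix with bounded inverse. Hence (13) gives, for every quadratic $f$,
$$\sqrt{J(f)}\lesssim D(f)+\frac\varepsilon s|f|_s,\qquad D(f)\lesssim\sqrt{J(f)}+\frac\varepsilon s|f|_s.\tag{15}$$
Since $D(f_0)=0$ and $|f_0|_s\lesssim s$, we obtain $J(\hat f)\le J(f_0)\lesssim\varepsilon^2$. The term $\beta=0$ in (5) also gives
$$|f(0)|\lesssim\sqrt{J(f)}+s|\nabla f(0)|+s^2\|A\|.\tag{16}$$
So $|\hat f|_s\lesssim s$ by Lemma 1(c), and the second inequality in (15) finishes the proof. □

### 2.4 Indistinguishable Ellipsoids

The positions on the arc are unknown, so a guarantee must hold for every ordering of the points. For a lower bound, we may therefore list them in uniformly random order. The next lemma compares such a sample with an independent one.

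**Lemma 3** (Han and Niles-Weed [9]) *Let $P_1,\dots,P_N$ be probability measures with $\chi^2(P_i\|P_j)\le\tau<1$ for all $i,j$, and let $\bar P$ be their average. Let $\mathbb P$ be the law of one independent draw from each $P_i$, listed in random order. Then $\chi^2(\mathbb P\|\bar P^{\otimes N})\le\tau/(1-\tau)$.*

*Proof* Let $G$ be the Gram matrix of the functions $dP_i/d\bar P-1$ in $L^2(\bar P)$. Then $G\mathbf 1=0$, and $\operatorname{tr}G\le N\tau$ by convexity. Expanding the squared likelihood ratio gives $1+\chi^2=\operatorname{per}(\mathbf 1\mathbf 1^T+G)/N!$.

By Wick's formula, this permanent equals $\mathbb E\prod_i|\zeta_0+\zeta_i|^2$. Here $\zeta_0$ is a standard complex Gaussian, and $(\zeta_i)$ is an independent circular complex Gaussian vector with covariance $G$. Put $T=\frac1N\sum_i|\zeta_i|^2$. As $\sum_i\zeta_i=0$, the inequality of arithmetic and geometric means bounds the product by $(|\zeta_0|^2+T)^N$. Using $\mathbb E|\zeta_0|^{2j}=j!$, we get
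$$1+\chi^2\le\mathbb Ee^T=\det(I-G/N)^{-1}\le(1-\tau)^{-1}.\qquad\square$$

**Theorem 2** *Consider a $K$-regular instance and $\sigma\in(0,1]$. Let $f\in\mathcal E_K$ satisfy $D(f)\le\kappa\sigma/\sqrt N$, with $\kappa$ sufficiently small. Then there are points $\mu_i'$ on $\{f=0\}$ with $|\mu_i'-\mu_i|\lesssim\|f\|$ for which the laws of the two randomly ordered samples have total variation distance at most $1/4$.*

*Proof* We choose a large constant $L\ge1$ first and $\kappa$ afterwards.

*Case 1: $\sigma\le Lh$.* Let $\mu_i'$ be a point of $\{f=0\}$ nearest to $\mu_i$. By (3), (9) and (11) with $j=4$,
$$|\mu_i'-\mu_i|\lesssim\|f\|\lesssim L^4D(f).$$
The Kullback–Leibler divergence of the ordered samples is $\sum_i|\mu_i'-\mu_i|^2/(2\sigma^2)\lesssim L^8\kappa^2$. Pinsker's inequality gives the claim, since random ordering cannot increase the distance.

*Case 2: $\sigma>Lh$.* Now $s=\sigma$, and the constants below do not depend on $L$. By Lemma 1(c), $|f|_s\lesssim\sigma$. Taking $w=f$ in (10) and using (9), we find
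$$\max_if(\mu_i)^2\lesssim\|f\|^2\lesssim\sigma D(f)\le\kappa\sigma^2.\tag{17}$$
Project radially from the center of $f$:
$$\mu_i'=c+\frac{\mu_i-c}{\sqrt{1+f(\mu_i)/r^2}}=\mu_i+f(\mu_i)W(\mu_i)+O\big(f(\mu_i)^2\big),\qquad W(z)=\frac{c-z}{2r^2}.$$
Let $\bar\mu$ be the mean of the $\mu_i$. Shift and rescale the observations so that the noise is standard and the means are $m_i=(\mu_i-\bar\mu)/\sigma$ and $m_i'=(\mu_i'-\bar\mu)/\sigma$. Then $|m_i|\lesssim h/\sigma<1/L$ and $|m_i'-m_i|\lesssim\sqrt\kappa$.

Let $\Phi(m)$ be the density $\zeta\mapsto\exp(m\cdot\zeta-|m|^2/2)$ of $\mathcal N(m,I)$ relative to $\mathcal N(0,I)$. As a map into $L^2(\mathcal N(0,I))$, $\Phi$ is smooth, and its derivatives are bounded on bounded sets. Put $F=\frac1N\sum_i\Phi(m_i)$ and $F'=\frac1N\sum_i\Phi(m_i')$. In this Hilbert space,
$$F'-F=\frac1{N\sigma}\sum_if(\mu_i)\Psi(m_i)+O\Big(\frac{\|f\|^2}{\sigma^2}\Big),\qquad\Psi(m)=W(\bar\mu+\sigma m)\cdot\nabla\Phi(m).$$
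Expand $\Psi$ at zero to degree three. There are three contributions:

- The Taylor polynomial contributes $O(D(f)/\sigma)$, by (10).
- Its remainder contributes $O((h/\sigma)^4\|f\|/\sigma)=O(D(f)/\sigma)$, by (11).
- The quadratic term is $O(D(f)/\sigma)$, by (17).

Since $\sum_im_i=0$, Jensen's inequality gives $F\ge\exp(-\max_i|m_i|^2/2)\gtrsim1$. The two mixtures therefore have $\chi^2$-divergence $O(\kappa^2/N)$. Their $N$-fold products have total variation distance $O(\kappa)$.

Finally, $\chi^2(\mathcal N(m,I)\|\mathcal N(m',I))=e^{|m-m'|^2}-1$. So Lemma 3 applies to each of the two samples with $\tau=O(L^{-2}+\kappa)$. For large $L$ and small $\kappa$, the triangle inequality completes the proof. □

Together, the two theorems treat an arbitrary prior. Define
$$\Omega(t)=\max\{\operatorname{err}(f):f\in\mathcal P,\ D(f)\le t\}.$$
The moment fit has error at most $\Omega(C\varepsilon)$ with probability at least $1-\eta$. Conversely, the two error probabilities of any test between the samples of Theorem 2 sum to at least $3/4$. Every estimator thus errs by at least $\Omega(\kappa\varepsilon)/2$, with probability at least $3/8$, on the given instance or on an alternative whose ellipsoid lies in $\mathcal P$.

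### 2.5 From Moments to Error Rates

We now evaluate these bounds when the center lies in a given affine subspace $S$. Put $\psi=y^2-\Pi_3y^2$. Since $\|\Pi_3y^2\|\lesssim h^4$, (9) shows that the component of weight $j$ of $\Pi_3y^2$ is $O(h^{4-j})$.

For $d=2$, let $2\vartheta$ be the coefficient of $xy$ in $\Pi_3y^2$, and put $\ell_*=y-\vartheta x$. Then
$$|\vartheta|\lesssim h,\qquad\psi=\ell_*^2+\psi',\qquad\psi'\in V_2,\quad|\psi'|\lesssim h^2.\tag{18}$$
The *pivot* $p_*$ is the point of the ellipse at which $\ell_*$ is smallest. It lies within $O(h)$ of $p$ and equals $p$ for symmetric instances.

We consider four cases, each with an amplification factor $\Gamma$.

| Case | Constraint | $\Gamma$ |
|---|---|---|
| (i) | $S=\mathbb R^d$ | $\omega^4$ |
| (ii) | $0<\dim S<d$ and $\operatorname{dist}(p,S)\ge1/K$ | $\omega^3$ |
| (iii) | $S=\{c_0\}$ | $\omega^2$ |
| (iv) | $d=2$, $S$ any line, $\rho=\operatorname{dist}(p_*,S)$ | $\omega^4/(1+\rho\omega)$ |

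Two elementary facts are needed. First, for small $u\in V$, let $[f_0+u]$ be the positive multiple of $f_0+u$ normalized as in (2). This map has the smooth inverse $\lambda f_0+u\mapsto u/\lambda$. As $f_0$ ranges over a compact set in our coordinates,
$$\operatorname{err}([f_0+u])\asymp|u|.\tag{19}$$
Second, the gradient of $y\,b^Tx+\alpha y^2$ is $(yb,\ b^Tx+2\alpha y)$. The center $c_0=\frac a2A_0^{-1}e_y$ has $y$-coordinate of order one. Thus, for $c$ near $c_0$,
$$|\nabla(u_3+u_4)(c)|\asymp|u_3|+|u_4|.\tag{20}$$

**Lemma 4** *In each of the four cases, every $f\in\mathcal E_K$ with center in $S$ and $D(f)\lesssim s$ satisfies $\operatorname{err}(f)\lesssim\min\{1,\Gamma D(f)\}$.*

*Proof* Write $f=\lambda f_0+u$ and $D=D(f)$. By Lemma 1(c), the quantities $\lambda$, $u$, $c$ and $\operatorname{err}(f)$ are bounded. We may therefore assume that $\Gamma D$ is small. It suffices to prove $|u|\lesssim\Gamma D$. Comparing quadratic parts then gives $\lambda\asymp1$, and (19) applies.

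Descending induction in (11) gives $|u|\lesssim\omega^4D$. This settles (i). It also settles all cases with $h\ge h_0$, since then $\omega\asymp\Gamma\asymp1$. Let now $h<h_0$.

In case (iii), $\nabla u(c_0)=0$. By (20) and (11),
$$|u|\lesssim|u_0|+|u_1|+|u_2|\lesssim\omega^2D+h|u|,$$
and the last term is absorbed.

For the remaining cases, write $u=\alpha\ell^2+u'$ with $u'\in V_3$. We take $\ell=y$ in case (ii) and $\ell=\ell_*$ in case (iv). In case (ii), (11) gives
$$|u'|\lesssim\omega^3D+h|\alpha|.$$
In case (iv), $u'=\Pi_3u+\alpha\psi'$ and $|\alpha|\lesssim\omega^4D$. By (9), (11), (18) and $h^2\omega\le1$,
$$|u'|\lesssim\omega^3D+h^2|\alpha|\lesssim\omega^3D.$$
In both cases $\Gamma\gtrsim\omega^3$, so $|u'|$ is small.

We have $f(0)=O(|u'|)$ and $\nabla f(0)=-\lambda ae_y+O(|u'|)$. The identity $\nabla f(0)\cdot c=-2(f(0)+r^2)$ then yields $|y(c)|\gtrsim1$, and hence $|\ell(c)|\gtrsim1$. The equation for the center reads
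$$0=\nabla f(c)=2\lambda A_0(c-c_0)+2\alpha\,\ell(c)\nabla\ell+\nabla u'(c).$$
Multiply by $A_0^{-1}$ and project onto the normal space of $S$. The first term vanishes. The vector $A_0^{-1}\nabla\ell$ is a multiple of order one of $c_0-p_\ell$, where $p_\ell$ minimizes $\ell$ on the true ellipsoid. Therefore
$$|\alpha|\operatorname{dist}(p_\ell,S)\lesssim|u'|.$$
In case (ii), $p_\ell=p$, and absorbing $h|\alpha|$ gives $|u|\lesssim\omega^3D$. In case (iv), $p_\ell=p_*$, and we obtain $(1+\rho\omega)|\alpha|\lesssim\omega^4D$. □

**Lemma 5** *Consider one of the four cases. In case (i) with $d\ge3$, assume that the instance is symmetric. For $0<t\le\kappa$, there is $u\in V$ such that $f_0+u$ has its center in $S$ and*
$$u\perp V_1,\qquad|u|\asymp t,\qquad D(u)\lesssim t/\Gamma .$$

*Proof* In case (i), take $u=t\psi$ and use (12).

In case (iii), the conditions $u\perp V_1$ and $\nabla u(c_0)=0$ are $2d$ homogeneous linear equations. Since $\dim V=d(d+3)/2>2d$, they have a solution with $|u|=t$, and (12) applies. This choice also serves in cases (ii) and (iv) when $h\ge h_0$.

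Let $h<h_0$ in case (ii) or (iv). Put $c=c_0+tq$, where $q$ is a unit vector parallel to $S$. The orthogonal complement $U$ of $V_2$ in $V$ has dimension $d$. By (9) and (12),
$$|u_0|+|u_1|+|u_2|\lesssim h|u|\qquad(u\in U).\tag{21}$$
By (20), the map $u\mapsto\nabla u(c)$ from $U$ to $\mathbb R^d$ is therefore bounded with bounded inverse. Let $u\in U$ solve $\nabla u(c)=-2tA_0q$. Then $f_0+u$ has center $c$, $|u|\asymp t$, and $D(u)\lesssim t\omega^{-3}$. This proves case (ii).

In case (iv), write the same $u$ as $\alpha\psi+\Pi_3u$. Here $|\alpha|\lesssim t$ and $\Pi_3u\in U$. Differentiate at $c$ in the direction $\nu=(1,\vartheta)$, along which $\ell_*$ is constant. By (18),
$$\nu\cdot\nabla(\Pi_3u)(c)=-2t\,\nu^TA_0q+O(h^2t).$$
The left side has absolute value $\asymp|\Pi_3u|$, by (21) and $\nu\cdot\nabla(xy)(c)=y(c)+O(h)$. The vector $A_0\nu$ is perpendicular to $c_0-p_*$, so $|\nu^TA_0q|\asymp\rho$. Hence $|\Pi_3u|\lesssim t(\rho+h^2)$. Applying (12) to both summands of $u$ gives
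$$D(u)\lesssim t\omega^{-4}+t(\rho+h^2)\omega^{-3}\lesssim t(1+\rho\omega)\omega^{-4}.\qquad\square$$

**Theorem 3** (Rate Theorem) *Let $h,\sigma\in(0,1]$. Consider a $K$-regular instance at scale $h$ in one of the cases (i)–(iv), and put*
$$R=\min\{1,\ \Gamma\sigma/\sqrt N\}.$$

*(a) With probability at least $1-\eta$, every moment fit over $\{f\in\mathcal E_K:c\in S\}$ has error at most $CR$, whether $\sigma$ is known or estimated by (6).*

*(b) In case (i) with $d\ge3$, assume that the instance is symmetric. There is a $2K$-regular alternative with the same $N$ and $h$, and with center in $S$, that has the following property. On the randomly ordered sample of one of the two instances, any given estimator has error at least $\kappa R$ with probability at least $3/8$. The estimator may depend on $\sigma$ and on the pair of instances.*

*(c) Let $K\ge K_0(d)$, $N\ge5^{d-1}$ and $\eta\le1/3$. In each of the cases (i)–(iii), the smallest error that can be guaranteed with probability $1-\eta$ on all $K$-regular instances is of order $R$.*

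*Proof* Part (a) combines Theorem 1 and Lemma 4.

For (b), apply Lemma 5 with $t=\kappa'R$ and small $\kappa'$. Then $f=[f_0+u]\in\mathcal E_{2K}$ satisfies
$$\operatorname{err}(f)\asymp t,\qquad D(f)\lesssim\kappa'\varepsilon,\qquad\|f\|\lesssim th^2.$$
Theorem 2, applied with $2K$, and the testing argument after it give the error bound.

It remains to check that the alternative is regular. Since $|f(0)|\lesssim\|f\|$ by (9), the new ellipsoid contains a point $p'$ within $O(th)$ of $p$. Choose its frame within $O(t)$ of the old frame. The new coordinates of $\mu_i'$ differ from the old coordinates of $\mu_i$ by $O(th)$. The form $Y$ changes by $O(t)$, so (7) improves this to $O(th^2)$ for the $y$-coordinates. Each monomial of weight $j$ thus changes by $O(th^j)$ at the points. For small $\kappa'$, condition (8) holds with $2K$. In case (ii), also $\operatorname{dist}(p',S)\ge1/(2K)$.

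For (c), combine (a) with (b) applied to the example of Sect. 2.2. In case (ii), place the sphere so that $c_0\in S$ and $c_0-p$ is normal to $S$. An estimator that fails with probability at least $3/8$ under random ordering does so for some fixed ordering. □

## 3 Numerical Algorithm

### 3.1 Reduction to a One-Dimensional Search

The bounds on the semi-axes are inconvenient for computation. When $\sigma$ is known, a quadratic penalty can replace them. With $v=\sigma^2$, consider
$$\text{minimize}\quad J(f)+\varepsilon^2\operatorname{tr}A^2\qquad\text{s.t.}\quad A\succ0,\ \det A=1,\ c\in S,\tag{22}$$
where the constant term of $f$ is unrestricted.

**Lemma 6** *For a $K$-regular instance with $\varepsilon\omega^2\le\kappa$, the following holds with probability at least $1-\eta$. Every feasible $f$ whose cost in (22) is at most twice the infimum is a real ellipsoid and satisfies the error bound of Theorem 3(a).*

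The restriction on $\varepsilon\omega^2$ excludes only the range in which a constant error is unavoidable even for a known center.

*Proof* Work on the event of Lemma 2. Comparison with $f_0$ gives $J(f)\lesssim\varepsilon^2$ and $\|A\|\lesssim1$. So the eigenvalues of $A$ are of order one. Put $B=1+|\nabla f(0)|$ and $f=\lambda f_0+u$. By (15) and (16), $|u|\lesssim B$ and $D(f)\lesssim\varepsilon B$. Now (11) gives
$$|u_0|+|u_1|+|u_2|\lesssim\min\{\varepsilon\omega^2+h,\ \varepsilon\omega^4\}\,B.$$
The minimum can be made as small as we wish. Use its first entry for $h<h_0$ and its second entry otherwise, choosing $h_0$ first and then $\kappa$.

The $x$-block of $A$ is that of $\lambda A_0$ plus $O(|u_2|)$, and $B\lesssim1+|\lambda|+|u_1|$. It follows first that $B\lesssim1$ and then that $\lambda\asymp1$. As $\partial_yf(0)=-\lambda a$,
$$r^2=\tfrac14\nabla f(0)^TA^{-1}\nabla f(0)-u_0\asymp1.$$
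Thus $f\in\mathcal E_{K'}$ for a constant $K'$, and $D(f)\lesssim\varepsilon$. Apply Lemma 4 with $K'$. □

For $d=2$ and a line $c=q_0+\gamma q$, problem (22) has the structure studied in [15]. Write
$$f=(z-q_0)^TA(z-q_0)-2\gamma q^TA(z-q_0)+g,$$
and collect the three entries of $A$ in a vector $\theta$. Eliminating $g$ leaves the cost $\theta^T(C_0+\gamma C_1+\gamma^2C_2)\theta$. The $3\times3$ matrices $C_j$ are assembled in $O(N)$ operations, and the penalty makes this form positive definite for every $\gamma$.

The constraint is $\theta^TB_0\theta=1$, where $B_0$ has signature $(+,-,-)$. As in [7,15], the minimum for fixed $\gamma$ is the unique positive root $\Lambda$ of
$$\det(C_0+\gamma C_1+\gamma^2C_2-\Lambda B_0)=0.$$
A level $\Lambda>0$ is attained exactly when this polynomial in $\gamma$ has a real root. This is the test behind the tunneling step of [15]. The minimum depends continuously on $\gamma$ and is at least $2\varepsilon^2$. Bisection on $\Lambda$ therefore finds a fit as required in Lemma 6, regardless of the number of local minima.

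### 3.2 Line Segment Case

Suppose that the center lies on a segment of length $l$ within a line as in case (ii) or (iv). Parts (a) and (b) of Theorem 3 then hold for this prior with
$$R=\min\{1,\ \Gamma\varepsilon,\ l+\omega^2\varepsilon\}.$$
For the upper bound, $|\nabla u(c_0)|=|\nabla f(c_0)|\lesssim l$. The argument for case (iii) in Lemma 4 then gives $|u|\lesssim l+\omega^2D$.

For the lower bound, the alternative with fixed center gives the order $\min\{1,\omega^2\varepsilon\}$. The alternative for the line, with $t\le l/2$ and $q$ pointing to the farther endpoint, gives $\min\{1,\Gamma\varepsilon,l\}$. The larger of the two is of order $R$.

## 4 Results and Discussion

The cost function (5) uses moments up to degree six. The direct fits [7,15] and the adjusted fits [8,13,14] for conics use only the scatter matrix, whose entries are the moments up to degree four. We show that this restriction loses an unbounded factor.

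Let $d=2$, and fix a $K$-regular instance with $n$ points, at least nine of them distinct. Observe each point $m$ times, so that $N=mn$. Let $T_N$ be the vector of sample moments of degree at most four. Its mean $T$ does not depend on $m$.

**Theorem 4** *In this setting, let $h<h_0$ and $\sigma\in(0,1]$. Consider case (i) with $k=4$ or case (ii) with $k=3$. Let the center be estimated by $\Theta(T_N)$, where $\Theta$ is independent of $m$ and continuously differentiable near $T$. Suppose that this estimate is consistent, as $m\to\infty$, for all nearby instances with center in $S$. Then $\sqrt N(\Theta(T_N)-c_0)$ is asymptotically normal, and its limiting standard deviation in some direction is at least*
$$\kappa\,\sigma^3h^{-2k}.$$

*Proof* The construction in Lemma 5 gives a smooth path of admissible ellipses through $f_0$. Its derivative $u$ is orthogonal to $V_{k-1}$, and by (20) and (21) its center velocity satisfies $|\dot c|\asymp|u|\asymp1$. Put $e=\dot c/|\dot c|$.

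The differential of $e\cdot\Theta$ at $T$ is a linear combination of moments. It is therefore represented by a polynomial of degree at most four, which we write as $H_{\sigma^2}P$. Differentiating the consistency relation along any admissible motion of the ellipse and its points gives
$$\frac1n\sum_i\nabla P(\mu_i)\cdot\dot\mu_i=e\cdot(\text{velocity of the center}).$$

Sliding one point along the fixed ellipse shows that the tangential derivative of $P$ vanishes at each $\mu_i$. In the angular parameter, this derivative is a trigonometric polynomial of degree at most four with at least nine zeros. It vanishes identically. Hence $P=\text{const}+wf_0$ with $\deg w\le2$.

Along the chosen path, $\nabla f_0(\mu_i)\cdot\dot\mu_i=-u(\mu_i)$, so $|\langle w,u\rangle|\asymp1$. By (12) with $t=1$, we get $|w|\gtrsim h^{-2k}$.

For $w\ne0$, the product $wf_0$ vanishes to an order between one and three at each point of the ellipse. By compactness,
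$$\sum_{1\le|\beta|\le3}\big(\partial^\beta(wf_0)(\mu_i)\big)^2\gtrsim|w|^2.$$
The central limit theorem, the delta method and (4) now give a limiting variance $\gtrsim\sigma^6h^{-4k}$ in the direction $e$. □

For the moment fit, $\sqrt N$ times the error is at most of order $\sigma s^kh^{-2k}$. Let $h\le\sigma$. A consistent fit as in Theorem 4 is then asymptotically worse by at least the order $\sigma^{-2}$ for a free center, and $\sigma^{-1}$ for a center on a line. An inconsistent fit cannot attain the rates either. Geometric and Sampson fits are not functions of the scatter matrix, so Theorem 4 does not cover them. They remain subject to Theorem 3(b).

Case (iv) of Theorem 3 bears on the placement of the camera. A line that passes within $1/\omega$ of the pivot improves the attainable error by at most a constant factor. Beyond this distance, the gain grows linearly until it reaches the order $\omega$. The visible arc should therefore lie as far as possible from the image of the axis.

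## 5 Conclusion

For well-spread points and isotropic Gaussian noise no larger than the ellipse, one seminorm of moments decides which ellipses the data can distinguish. Minimizing its empirical version gives the minimax error for a free center, a center on a line or segment, and a known center. With a known noise level, the planar fit with center on a line is computed by the same kind of one-dimensional eigenvalue search as in [15].

All bounds hold up to constants, which we have not optimized, and we report no numerical experiments. Sharp constants, several separate short arcs, and models in which time stamps reveal the positions on the arc are not treated here.
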